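\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\sz}[1]{[\![#1]\!]}
\newcommand{\ngl}{o_*}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\avg}{avg}

\title{Alternating Minimization at the Counting Bound:\\ Completing Deterministic Matrices in Almost Verification Time}
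\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n\times n$ matrix of rank $k\ll n$ has about $2nk$ degrees of freedom, so completing it takes at least that many entries. We show that, for every constant $\eta>0$, $(2+\eta)nk$ random entries suffice for an algorithm that is almost as fast as checking a proposed factorization against the observations. The matrix is not assumed to be random. The guarantee holds for every matrix of moderate condition number whose row and column spaces each satisfy a deterministic spreading condition, the main part of which is a spectral gap for the entrywise square of the projector. The two spaces may be related in any way. The class contains positive semidefinite matrices, explicit matrices built from characters, and the usual random models at all ranks from $2^{O((\log\log n)^4)}$ to $n/2^{O((\log\log n)^4)}$. For polylogarithmic condition number and incoherence, error $\epsilon$ is reached in time $n^{1+o(1)}k^2+\wt O(nk^2\log(1/\epsilon))$. The main tool is a cross-fitted form of alternating minimization. It uses nearly all observations in every step, yet each step behaves as though its observations were fresh.
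\end{abstract}

\section{Introduction}

In weighted low rank approximation we are given $M\in\R^{n\times n}$ and non-negative weights $W$, and we look for $X,Y\in\R^{n\times k}$ that make $W\circ(M-XY^\top)$ small. Its most studied case is matrix completion, where $M=M^*$ has rank $k$ and $W$ marks a sparse random set of entries. The standard method in practice is alternating minimization, which fits each factor in turn by regression.

Guarantees for this method were first obtained by drawing new entries in every iteration \cite{jns13,h14}. Li, Liang and Risteski \cite{llr16} analyzed it for fixed weights with a spectral gap. Song, Ye, Yin and Zhang \cite{syyz} reduced its running time to $\wt O((\|W\|_0k+nk^3)\log(1/\epsilon))$, whose leading term is the time needed to verify a solution. For uniformly sampled weights their theorem needs at least $n^{4/3}$ entries, and they leave sparse random weights as a goal.

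For general $\mu$-incoherent matrices, the order of the sample complexity is now known. After a long line of work \cite{cr09,ct10,kmo10,dc20,kllst23,cly26}, $O(\mu nk\log n)$ entries were shown to suffice for nuclear norm minimization \cite{h26a,y26} and for a fast nonconvex method \cite{h26b}. The logarithm is forced by matrices that split into many small blocks \cite{ct10}.

For matrices without such structure, the natural limit is the \emph{counting bound} $k(2n-k)$, the dimension of the set of rank-$k$ matrices. Using non-rigorous methods from statistical physics, Kabashima et al.\ \cite{kkmsz16} predicted that message passing reaches this bound when the factors have independent Gaussian entries and $k$ is proportional to $n$. That calculation relies on a known prior. A recovery theorem in the tradition of \cite{ct10,llr16,syyz} must hold for a fixed matrix. This leads to the following question.

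\begin{center}
\emph{Can a fixed low rank matrix be completed from barely more entries than its degrees of freedom,\\ in barely more time than it takes to verify the answer?}
\end{center}

We show that it can.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Fix $\eta>0$. Let $M^*$ be any rank-$k$ matrix with well spread row and column spaces (Assumption~\ref{ass}) and polylogarithmic condition number and incoherence. Given $(2+\eta)nk$ random entries in expectation, Algorithm~\ref{alg:main} returns $X,Y$ with $\|XY^\top-M^*\|_F\le\epsilon$, with probability $1-o(1)$, in time
\[
n^{o(1)}\cdot\|W\|_0k+\wt O(\|W\|_0k\log(1/\epsilon)).
\]
The constant $2$ cannot be lowered, whatever the running time.
\end{theorem}

\begin{algorithm}[ht]
\caption{Main algorithm.}\label{alg:main}
\begin{algorithmic}[1]
\State Split the observations into one main sample and a few small auxiliary samples.
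\State Starting from empty subspaces, run the stages of Algorithm~\ref{alg:stage}. \Comment{Lemma~\ref{lem:ind}}
\State Turn the subspaces into factors that are accurate in every row. \Comment{Lemma~\ref{lem:warm}}
\State Run gradient descent with clipping and return the factors. \Comment{Lemma~\ref{lem:local}}
\end{algorithmic}
\end{algorithm}

\begin{remark}
The probability is only over the observed positions and the coins of the algorithm. The number of entries does not depend on $\epsilon$, and the iterates converge to $M^*$. The incoherence and the condition number affect the running time and the admissible ranks, but not the constant $2+\eta$.
\end{remark}

\paragraph{Roadmap.} Section~\ref{sec:prelim} states the assumptions. Section~\ref{sec:overview} explains the ideas and their origins. Section~\ref{sec:results} gives the formal results and compares them with earlier work. Section~\ref{sec:concl} concludes. All proofs are in the appendix.

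\section{Preliminary}\label{sec:prelim}

\subsection{Notation}

We write $|z|$ for the Euclidean norm, and $\|Z\|$, $\|Z\|_F$, $\|Z\|_*$ for the spectral, Frobenius and nuclear norms. The entrywise product is $\circ$. For a matrix $Z$ with $n$ rows, $z_j$ is its $j$-th row as a column vector, and $Z_T$ is its restriction to the rows in $T$. We set
\[
\|Z\|_{2,\infty}:=\max_j|z_j|,\qquad \sz{Z}:=\|Z\|+\sqrt{n/k}\,\|Z\|_{2,\infty}.
\]
The symbol $\avg$ denotes a uniform average, and $\wt O$ hides powers of $\log n$. We count real arithmetic operations, and charge $O(nk^2)$ for the SVD of an $n\times k$ matrix.

\subsection{Background and Assumptions}

\begin{definition}
For a matrix $Z$ with $n$ rows, let
\[
\gap(Z):=\frac nk\,\sup_{\|A\|_F=1}\ \sum_{j=1}^n\Big(z_j^\top Az_j-\avg_{j'}z_{j'}^\top Az_{j'}\Big)^2 .
\]
\end{definition}

Replacing the average by any other number can only increase the sum. Also $\gap(Z\Xi)\le\|\Xi\|^4\gap(Z)$ for every matrix $\Xi$.

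\begin{definition}
A matrix $V\in\R^{n\times k}$ with orthonormal columns is \emph{$(\mu,\gamma)$-spread}, where $\mu\ge1$, if
\begin{enumerate}
\item[(S1)] $|v_j|^2\le\mu k/n$ for all $j$;
\item[(S2)] $\gap(V)\le\gamma$;
\item[(S3)] $\|V_T\|^2\le\mu\sqrt{|T|/n}+\gamma$ for all $T\subseteq[n]$.
\end{enumerate}
\end{definition}

All three conditions depend only on the span of $V$. Condition (S1) is standard incoherence. Condition (S2) is a spectral gap: if $P=VV^\top$ has constant diagonal, it says exactly that
\[
\Big\|\frac{n^2}{k}P\circ P-{\bf 1}{\bf 1}^\top\Big\|\le\gamma n.
\]
This is the form of the condition that \cite{llr16,syyz} place on the weights, and it rules out the block examples of \cite{ct10}. Condition (S3) says that no vector in the span is concentrated on few coordinates. It is a quantitative form of the subspace regularity of \cite{kllst23}.

\begin{assumption}\label{ass}
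The matrix $M^*$ has SVD $U\Sigma V^\top$ with $k$ singular values in $[1/\tau,1]$. Both $U$ and $V$ are $(\mu,\gamma)$-spread, and $1/\gamma\le k\le\gamma n$.
\end{assumption}

There is no joint condition on $U$ and $V$. In particular, $U=V$ is allowed.

\section{Technical Overview}\label{sec:overview}

\paragraph{Where the constant $2$ comes from.} Suppose each row has about $d$ observations. Suppose also that we know a $k$-dimensional subspace $Y$, independent of them, that misses energy $k\sigma^2$ of $M^*$. Regress each row on $Y$ and add back a multiple of its observed residuals. We show that the result is $M^*$ plus nearly centered noise of level
\[
\nu^2=\sigma^2\cdot\frac{k}{d-k}.
\]
This is debiasing with a degrees-of-freedom correction, as in high-dimensional statistics \cite{jm14,bz22}. If the noise were Gaussian, the top singular space would miss energy at most $\nu^2$ in each of the $k$ directions, whatever its singular value \cite{bn12}. So the error contracts as soon as $d>2k$. Two things stand in the way of iterating this step.

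\paragraph{Independence.} Every step needs almost all the data, so we cannot resample. Instead, the input used for a small group of rows is computed recursively without that group. The recursion is shallow, so it loses few observations. This combines cross-fitting \cite{ccd18} with the self-avoiding recursions of \cite{w06,hs17}.

Different groups remain dependent, so we have no sharp bound on the spectral norm of their combined noise. We use only squared Frobenius norms and Gram matrices, which add over groups. After $t$ cross-fitted multiplications, the noise has average size $\nu^t$, while a singular value $s$ has grown to $s^t$. Once the two are far apart, a small auxiliary sample extracts the subspace.

\paragraph{Regularity.} The factor $k/(d-k)$ requires quadratic forms in the rows of $[V,Y]$ to concentrate, as in the Marchenko--Pastur law of \cite{bz08}. For a deterministic matrix, no symmetry gives this for the iterates. We obtain it by taking the groups to be the lines of an affine plane, and averaging each row's estimate over all lines that contain it. Such averaging is known to stabilize arbitrary algorithms \cite{sbw24}. Here it makes every output row nearly the same random linear function of $u_i$, so the output inherits (S2) from $U$. The bound does not depend on the regularity of the input, so errors do not compound from stage to stage.

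\paragraph{Exact recovery.} After $O(\log(\mu\tau\log n))$ stages, we switch to gradient descent with clipped rows, as in \cite{cw15}. Two estimates make this work at the counting bound. First, sampling is well conditioned on the tangent space as soon as $d>2k$. Second, a uniform bound on the quadratic term loses only logarithms, and no power of $k$. Its proof uses a multiscale covering argument in the spirit of \cite{rv08}.

\section{Our Results}\label{sec:results}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds for all large $n$. Let $L:=\log(\mu\tau\log n)$, and let $M^*$ satisfy Assumption~\ref{ass} with $\gamma\le e^{-CL^4}$. Suppose each entry is observed independently with probability $(2+\eta)k/n$. Given the observations and $k,\mu,\tau,\gamma,\eta$ and $\epsilon\in(0,1/2)$, Algorithm~\ref{alg:main} returns $X,Y\in\R^{n\times k}$ with
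\[
\|XY^\top-M^*\|_F\le\epsilon
\]
in time
\[
nk^2\big(e^{O(L^4)}+e^{O(L)}\log(1/\epsilon)\big).
\]
This holds on an event of probability at least $1-\gamma^{1/4}$ that does not depend on $\epsilon$. The hidden constants depend only on $\eta$.
\end{theorem}

\subsection{Examples and Optimality}

\begin{proposition}\label{prop:ex}
\begin{enumerate}
\item Let $n=2^m$, and let $\mathcal S\subseteq\mathbb F_2^m$ have $k$ elements, with distinct unordered pairs having distinct sums. Then the characters indexed by $\mathcal S$ span a $(2,2/k)$-spread subspace.
\item Let $G\in\R^{n\times k}$ have i.i.d.\ centered sub-Gaussian entries of variance one, with $\log n\le k=o(n)$. With probability $1-o(1)$, its span is $(O(1),O(1/k+k\log n/n))$-spread.
\end{enumerate}
\end{proposition}

The set $\{(x,x^3):x\in\mathbb F_{2^{m/2}}\}$ and its subsets give explicit examples for Part 1 up to $k=\sqrt n$. Theorem~\ref{thm:main} applies to \emph{every} matrix of polylogarithmic condition number whose row and column spaces are of either kind, provided
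\[
e^{C'(\log\log n)^4}\le k\le ne^{-C'(\log\log n)^4}
\]
for a large constant $C'$.

\begin{proposition}\label{prop:lower}
Let $k$ be in this range, and observe each entry with probability $(2-\eta)k/n$. For every measurable decoder there is a matrix satisfying the hypotheses of Theorem~\ref{thm:main}, with $\mu,\tau=O(1)$, that it recovers exactly with probability $o(1)$.
\end{proposition}

This is the usual dimension count; see \cite{ktt15}.

\subsection{Comparisons with Recent Works}

The table takes $\mu,\tau=O(1)$ and hides $\log(1/\epsilon)$.

\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
{\bf Reference}&{\bf Matrix}&{\bf Entries}&{\bf Time}\\\hline
\cite{syyz}&incoherent&$n^{4/3}\,\mathrm{poly}(k)$&$\wt O(\|W\|_0k+nk^3)$\\\hline
\cite{kllst23}&regular subspaces&$\wt O(nk^{1+o(1)})$&$\wt O(nk^{2+o(1)})$\\\hline
\cite{h26a,y26}&incoherent&$O(nk\log n)$&semidefinite program\\\hline
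\cite{h26b}&incoherent&$O(nk\log n)$&$\wt O(nk^2)$\\\hline
Theorem~\ref{thm:main}&spread subspaces&$(2+\eta)nk$&$n^{1+o(1)}k^2$\\\hline
\end{tabular}
\end{center}

We know of no earlier efficient algorithm proved to reach the counting bound on a deterministic class of matrices. We also know of none that reaches it in almost verification time, even for Gaussian factors. The message passing methods of \cite{kkmsz16,psc14,ok21} are supported by heuristic analysis and experiments. The algorithm of \cite{glz17} uses $O(n)$ entries, with a constant that depends on the rank and the accuracy. Results from rigidity theory \cite{ktt15,gjjv25,p26} concern generic configurations of fixed rank and do not give efficient recovery.

The results in the table are more general in other respects. Those of \cite{h26a,h26b,y26} need only incoherence, and allow any rank and condition number. Those of \cite{llr16,syyz} allow noise and deterministic weights.

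\section{Conclusion}\label{sec:concl}

For matrices with spread singular spaces, speed costs essentially no additional entries: the counting bound is reached in almost verification time. The result is asymptotic, and the $n^{o(1)}$ overhead is far too large for practice. We have not treated noise, deterministic weights, constant rank, or polynomially large condition numbers. It is also open whether alternating minimization reaches this threshold without cross-fitting.

\appendix
\section*{Appendix}

\paragraph{Roadmap.} Section~\ref{sec:tools} fixes parameters and tools. Section~\ref{sec:reg} analyzes one regression. Section~\ref{sec:update} analyzes the two operations that make up a stage, and Section~\ref{sec:ind} proves the induction. Section~\ref{sec:cond} proves three properties of the sampled entries. Sections~\ref{sec:warm} and~\ref{sec:local} pass from approximate to exact recovery. Section~\ref{sec:proof} completes the proofs. From now on $M:=M^*$.

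\section{Basic Definitions and Tools}\label{sec:tools}

\subsection{Parameters and Samples}

We choose large constants $C_0,C_1,C_2,C$ in this order, and set
\[
\omega:=e^{-C_0L},\qquad\zeta:=\omega^{40},\qquad t:=2\lceil C_1L\rceil,\qquad\Lambda:=e^{L^2}.
\]
Let $B$ be a prime in $[\Lambda^{C_2},2\Lambda^{C_2}]$. Hidden constants may depend on $\eta,C_0,C_1$. Only those in $O(L^3)$ and $O(L^4)$ may also depend on $C_2$. Those in Fact~\ref{fac:sample} and in the statements of Section~\ref{sec:cond} depend on $\eta$ alone.

``Whp'' means with probability $1-n^{-c}$, for a constant $c$ as large as we wish. All our random variables have polynomially bounded moments, so a bound that holds whp may be used inside an expectation at an additive cost of $n^{-10}$. We write $a\prec b$ if $a\le\Lambda^{O(1)}b$ (whp, if $a$ is random).

A quantity is \emph{negligible}, written $\ngl$, if it is $\prec B^{-\Omega(1)}$. By the choice of $C_2$, each negligible quantity below is smaller than any fixed power of $1/\Lambda$ that we need. By the choice of $C$, anything of size $e^{O(L^3)}\gamma^{\Omega(1)}$ is negligible.

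By discarding some observations and giving the others random multiplicities, we may assume that each entry is seen an independent Poisson number of times, with rate $(2+\eta)k/n$. We split these into independent Poisson samples:
\begin{itemize}
\item the \emph{main sample} $\xi$, of rate $p:=d/n$, where $d:=(2+\eta/2)k$;
\item $O(L)$ \emph{auxiliary samples}, each of rate $p_1=\Theta(k/(nL))$.
\end{itemize}
For an auxiliary sample $\xi'$ we write $\wt M:=\xi'\circ M/p_1$. Each step that needs an auxiliary sample has its own, shared by all recursive calls that perform that step. It is therefore independent of the input to the step.

\subsection{Concentration}

\begin{fact}[Matrix Bernstein, \cite{t12}]\label{fac:bern}
Let all dimensions be $n^{O(1)}$. For independent centered matrices $A_i$ with $\|A_i\|\le b$ and $\|\sum\E A_iA_i^\top\|,\|\sum\E A_i^\top A_i\|\le v$, whp $\|\sum A_i\|=O(\sqrt{v\log n}+b\log n)$. In particular, for independent vectors with $|x_i|\le b$ and $\Gamma=\sum\E x_ix_i^\top$, whp
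\[
\Big\|\sum x_ix_i^\top-\Gamma\Big\|=O\big(b\sqrt{\|\Gamma\|\log n}+b^2\log n\big).
\]
By infinite divisibility, the same bounds hold for sums with Poisson weights.
\end{fact}

\begin{fact}\label{fac:sprinkle}
Let $H_0\succ0$, and let $x_e^\top H_0^{-1}x_e\le K$ for all $e$. If the $\xi'_e$ are independent Poisson variables of rate $p'$, then whp
\[
\sum_e\xi'_ex_ex_e^\top+O(K\log n)H_0\succeq\frac{p'}2\sum_ex_ex_e^\top .
\]
\end{fact}
\begin{proof}
Apply Fact~\ref{fac:bern} after whitening by $p'\sum x_ex_e^\top+cK\log n\cdot H_0$, for a large constant $c$. The deviation is then at most $1/2$.
\end{proof}

\begin{fact}\label{fac:sample}
For fixed matrices $A,A'$ with $n$ rows, whp
\begin{align*}
\|A^\top(\wt M-M)A'\|&\le e^{O(L)}\big(\|A\|\|A'\|_{2,\infty}+\|A\|_{2,\infty}\|A'\|\big),\\
\|(\wt M-M)^\top A\|_{2,\infty}&\le e^{O(L)}\|A\|_{2,\infty}.
\end{align*}
\end{fact}
\begin{proof}
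The entries and the squared row and column norms of $M$ are at most $\mu k/n\le e^{O(L)}p_1$ in absolute value. Apply Fact~\ref{fac:bern}, one row at a time for the second bound.
\end{proof}

\begin{fact}[Poisson calculus]\label{fac:poisson}
Let $\xi=(\xi_j)$ be independent Poisson variables of rate $p$. Let $\delta_j$ be the $j$-th unit vector, and $\nabla_jf(\xi):=f(\xi+\delta_j)-f(\xi)$.
\begin{enumerate}
\item (Mecke, \cite{lp17}) $\E[\xi_jf(\xi)]=p\,\E f(\xi+\delta_j)$.
\item (Poincar\'e, \cite{lp17}) $\Var f\le p\sum_j\E(\nabla_jf)^2$.
\item (Skorokhod isometry, \cite{l16}) For matrix-valued $h_j$, the sum $\sum_j(\xi_jh_j(\xi-\delta_j)-ph_j(\xi))$ has mean zero. Its expected squared Frobenius norm is
\[
p\sum_j\E\|h_j\|_F^2+p^2\sum_{j,j'}\E\langle\nabla_{j'}h_j,\nabla_jh_{j'}\rangle .
\]
\item (\cite{wu00}) If $|\nabla_jf|\le b$ and $p\sum_j(\nabla_jf)^2\le v$ everywhere, then whp $|f-\E f|=O(\sqrt{v\log n}+b\log n)$.
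\end{enumerate}
\end{fact}

\subsection{Cells, Lines and Nodes}

Assign each row independently to a uniform point $x\in\mathbb F_B^2$, called its \emph{cell}. By Fact~\ref{fac:bern}, whp every cell has at most $2n/B^2$ rows, and
\begin{equation}\label{eq:cell}
U_x^\top U_x\preceq(1+\ngl)B^{-2}I.
\end{equation}
Do the same for the columns, and fix these assignments.

A \emph{line} is one of the $B^2$ non-vertical lines of $\mathbb F_B^2$. We identify it with the set of rows (or columns) in its cells. Each cell lies on $B$ lines, one of each slope. For a uniform cell, the intercepts of these lines are uniform and pairwise independent. Hence, for vectors $h_\ell$ in any Hilbert space,
\begin{equation}\label{eq:plane}
\avg_x\Big\|\avg_{\ell\ni x}h_\ell-\avg_\ell h_\ell\Big\|^2\le\frac1B\max_\ell\|h_\ell\|^2 .
\end{equation}

A \emph{node} $\mathcal N$ is a list of $O(L^2)$ row lines and column lines, whose members are called \emph{excluded}. A computation at $\mathcal N$ treats the main sample as zero in all excluded rows and columns. These form an $O(L^2/B)$ fraction of the indices.

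\section{Debiased Regression}\label{sec:reg}

\begin{definition}
Let $Y\in\R^{n\times r}$ have orthonormal columns, with $0\le r\le k$. It is \emph{$\sigma$-good for $V$} if
\[
\sz Y\le\zeta^{-11},\qquad\gap([V,Y])\le B^{-1/2},\qquad\|(I-YY^\top)V\Sigma\|_F\le\sigma\sqrt k .
\]
Goodness for $U$ is defined in the same way.
\end{definition}

Let $\xi\in\mathbb N^n$ be the main sample of one row at some node. Put $D:=\diag(\xi)$, $\lambda:=\zeta p$ and $R:=(Y^\top DY+\lambda I)^{-1}$. Let $\ov q\in[0,1]$ solve
\begin{equation}\label{eq:q}
\lambda n\ov q+\frac{d\,\ov q}{1+\ov q}=r,
\end{equation}
and let $c:=(1+\ov q)/p$. We estimate a row $m\in\R^n$ by $Qm$, where
\[
Q=Q_Y(\xi):=YRY^\top D+cD(I-YRY^\top D).
\]
The first term is the ridge prediction, and the second adds back the observed residuals.

Row $i$ of $M$ is $Su_i$, where $S:=V\Sigma$. Define
\[
\Theta:=RY^\top DS,\qquad E:=S-Y\Theta,\qquad q_j:=y_j^\top Ry_j,\qquad\wt e_j:=e_j/(1+q_j),
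\]
where $e_j$ is the $j$-th row of $E$. Then $QS=Y\Theta+cDE$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
\nabla_jE=-YRy_j\wt e_j^\top,\qquad e_j(\xi+\delta_j)=\wt e_j(\xi).
\end{equation}
So one more observation changes $QS$ by a matrix of rank at most one.

For any $Y$ we have $\|\Theta\|\le\lambda^{-1/2}\|D^{1/2}V\|$ and $\|D^{1/2}E\|\le\|D^{1/2}V\|$. By Fact~\ref{fac:bern}, for any fixed $Z$, whp $\|D^{1/2}Z\|^2=O(p\log n)\sz Z^2$. Hence whp
\begin{equation}\label{eq:crude}
\|Z^\top QS\|\le\zeta^{-3/4}\sz Z .
\end{equation}

\begin{lemma}[Debiased regression]\label{lem:reg}
Let $Y$ be $\sigma$-good for $V$ with $\omega^9\le\sigma\le1$, and let $\nu^2:=\sigma^2/(1+\eta/3)$. Let $Z$ be a fixed matrix with $\sz Z\prec1$, and let $F:=Z^\top(Q-I)S$. Then
\[
\|\E F\|_F^2\le\ngl k,\qquad\E\|F\|_F^2\le\nu^2\|Z\|_F^2+\ngl k .
\]
Moreover, $\E FF^\top\preceq\nu^2Z^\top Z+\Delta$ for some $\Delta\succeq0$ with $\tr\Delta\le\ngl k$.
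\end{lemma}
\begin{proof}
Give the excluded columns independent samples of rate $p$. Whp this adds $\ngl k$ observations. By \eqref{eq:sm} and \eqref{eq:crude}, it changes $F$ by a matrix of rank $\ngl k$ and norm $\prec1$. So we may assume that no column is excluded. Note that $F=Z^\top(cD-I)E$, that $\|E\|\prec1$, and that $|e_j|^2,|z_j|^2\prec k/n$.

{\bf Step 1: the $q_j$ concentrate.} Since $\|R\|_F^2\le k/\lambda^2$, the gap condition gives $\avg_j(q_j-\tr R/n)^2=\ngl$. One observation changes $\tr R$ by at most $1/\lambda$. So the Poincar\'e inequality gives $\Var(\tr R/n)\le d/(\lambda n)^2=\ngl$. By the Mecke formula,
\[
r=\lambda\,\E\tr R+\E\tr(RY^\top DY)=\lambda\,\E\tr R+p\sum_j\E\frac{q_j}{1+q_j}.
\]
Thus $\E\tr R/n$ solves \eqref{eq:q} up to an error $\ngl k$. The left side of \eqref{eq:q} has slope at least $\zeta d$. It follows that
\begin{equation}\label{eq:qconc}
\E\avg_j(q_j-\ov q)^2=\ngl .
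\end{equation}

{\bf Step 2: a centered version of $F$.} Let $F'$ be the sum in Part 3 of Fact~\ref{fac:poisson} with $h_j=z_je_j^\top/p$. By \eqref{eq:sm},
\[
F'-F=\frac1p\sum_j\xi_j\big(q_j(\xi-\delta_j)-\ov q\big)z_je_j^\top .
\]
Its squared Frobenius norm is at most
\[
p^{-2}\|D^{1/2}Z\|^2\,\|E\|_{2,\infty}^2\sum_j\xi_j\big(q_j(\xi-\delta_j)-\ov q\big)^2 .
\]
The factor before the sum is $\prec1$. By Mecke and \eqref{eq:qconc}, the sum has mean $\ngl k$. So $\E\|F'-F\|_F^2\le\ngl k$. Since $\E F'=0$, the first claim follows.

{\bf Step 3: the variance.} The isometry and \eqref{eq:sm} give
\begin{equation}\label{eq:iso}
\E\|F'\|_F^2=\frac1p\sum_j|z_j|^2\,\E|e_j|^2+\E\sum_{j,j'}(y_j^\top Ry_{j'})^2\langle z_j,z_{j'}\rangle\langle\wt e_j,\wt e_{j'}\rangle .
\end{equation}
For any $f\in\R^n$, the gap condition and duality give
\[
\sum_{j,j'}(y_j^\top Ry_{j'})^2f_jf_{j'}\le\lambda^{-2}\Big\|\sum_jf_jy_jy_j^\top\Big\|_F^2\le\frac2{\lambda^2}\Big(B^{-1/2}\frac kn|f|^2+\frac k{n^2}\Big(\sum_jf_j\Big)^2\Big).
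\]
Sum this over all entrywise products $f$ of a column of $Z$ and a column of $\wt E$. The terms $|f|^2$ add up to $\sum_j|z_j|^2|\wt e_j|^2\prec k^2/n$. The terms $(\sum_jf_j)^2$ add up to $\|Z^\top\wt E\|_F^2\prec k$. So the second term of \eqref{eq:iso} is $\prec B^{-1/2}k+1$, which is $\ngl k$.

For the first term, $|e_j|^2$ is a quadratic form in $(v_j,y_j)$ whose matrix has squared Frobenius norm $\prec k$. Hence $\sum_j(|e_j|^2-\|E\|_F^2/n)^2\le\ngl k^2/n$ whp. Also $\sum_j|z_j|^4\prec k^2/n$. Write $a:=\E\|E\|_F^2/k$. By Cauchy--Schwarz,
\begin{equation}\label{eq:var}
\E\|F\|_F^2\le\frac{ak}d\|Z\|_F^2+\ngl k .
\end{equation}

{\bf Step 4: bounding $a$.} Take $Z=Y$. The normal equations say $Y^\top DE=\lambda\Theta$, so $F=(1+c\lambda)\Theta-Y^\top S$. Therefore
\[
Y^\top E=\frac{c\lambda Y^\top S-F}{1+c\lambda},\qquad\|Y^\top E\|_F\le\|F\|_F+2\zeta\sqrt k .
\]
Also $\|E\|_F^2\le\sigma^2k+\|Y^\top E\|_F^2$. With \eqref{eq:var} and $k/d\le1/2$, this gives first $a=O(1)$ and then $a\le\sigma^2+ak/d+O(\zeta)$. Hence
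\[
\frac{ak}d\le(\sigma^2+O(\zeta))\frac k{d-k}=\frac{\sigma^2+O(\zeta)}{1+\eta/2}\le\nu^2 .
\]
This proves the second claim. For the third, apply the second to $ZP$, where $P$ projects onto the positive eigenspace of $\E FF^\top-\nu^2Z^\top Z$.
\end{proof}

\section{Key Properties of the Update}\label{sec:update}

\subsection{The Cross-Fitted Product}

Fix a node. Suppose that for each row line $\ell$ we have matrices $Y^\ell$ and $Z^\ell$, computed without the main sample in the rows of $\ell$. Their \emph{cross-fitted product} is the matrix $X$ whose $i$-th row, for $i$ in cell $x$, is
\[
\avg_{\ell\ni x}\ (Z^\ell)^\top Q_{Y^\ell}(\xi_i)\,Su_i .
\]
Here $\xi_i$ is the main sample of row $i$, so the row depends only on observed entries. Excluded rows are zero. Multiplying every $Z^\ell$ on the right by a common matrix multiplies $X$ by that matrix.

\begin{lemma}[Key lemma]\label{lem:prod}
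Let every $Y^\ell$ be $\sigma$-good for $V$, with $\sigma,\nu$ as in Lemma~\ref{lem:reg}. Let the $Z^\ell$ have at most $n$ columns, with $\sz{Z^\ell}\le K\prec1$. The following hold except with probability $\gamma^{1/3}$.
\begin{itemize}
\item Part 1. $\sz X\le\zeta^{-1}K$ and $\|X\|\prec B\max_\ell\|Z^\ell\|$.
\item Part 2. $X=M\avg_\ell Z^\ell+N$, where
\[
\|U^\top N\|_F^2\le\ngl k,\qquad\|N\|_F^2\le\nu^2\avg_\ell\|Z^\ell\|_F^2+\ngl k .
\]
If the $Z^\ell$ have $k$ columns, then $N^\top N\preceq\nu^2\avg_\ell(Z^\ell)^\top Z^\ell+\Delta$, with $\Delta\succeq0$ and $\tr\Delta\le\ngl k$.
\item Part 3. $\gap([U,X])\prec1/B$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Phi^\ell(\xi):=(Z^\ell)^\top Q_{Y^\ell}(\xi)S$ and $\Phi_x:=\avg_{\ell\ni x}\Phi^\ell$. To study a cell $x$, we condition on the inputs of the lines through $x$. The samples $\xi_i$ of its rows are then i.i.d., and row $i$ of $X$ is $\Phi_x(\xi_i)u_i$. We combine cells only by union bounds and deterministic inequalities. For now we give the excluded rows fictitious independent samples, and correct for this in each part.

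{\bf Proof of Part 1.} Zeroing rows cannot increase these norms. By \eqref{eq:crude}, each row has norm at most $\zeta^{-3/4}K\sqrt{\mu k/n}$. By \eqref{eq:cell} and Fact~\ref{fac:bern}, $\|X_x\|^2=O(\zeta^{-3/2}K^2B^{-2})$. Summing over the cells gives the first bound.

For the second, let $\wh M^\ell$ have rows $Q_{Y^\ell}(\xi_i)Su_i$ for $i\in\ell$, and zero rows elsewhere. Then $X=B^{-1}\sum_\ell\wh M^\ell Z^\ell$. The rows of $\wh M^\ell$ have norm $\prec1$, by \eqref{eq:crude} with $Z=I$. For a unit vector $z$,
\[
\sum_{i\in\ell}\E(z^\top QSu_i)^2\le\E|z^\top QS|^2\prec1+p^{-2}\,\E\big|z^\top D[V,Y^\ell]\big|^2\prec1 .
\]
The last step holds because the expectation is at most $2p^2+p\|[V,Y^\ell]\|_{2,\infty}^2$. So $\|\wh M^\ell\|\prec1$ by Fact~\ref{fac:bern}.

{\bf Proof of Part 2.} Let $Z_x:=\avg_{\ell\ni x}Z^\ell$ and $F_x:=\Phi_x-Z_x^\top S$. Let $N'$ have rows $n_i:=F_x(\xi_i)u_i$, so that $|n_i|^2\prec k/n$. By \eqref{eq:cell} and \eqref{eq:plane},
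\[
\sum_x\Big\|U_xS^\top\big(Z_x-\avg_\ell Z^\ell\big)\Big\|_F^2\prec k/B .
\]
The excluded rows also have total squared norm $\prec k/B$. So $\|N-N'\|_F^2\le\ngl k$, and it suffices to treat $N'$.

In one cell, consider the three sums $\sum u_in_i^\top$, $\sum|n_i|^2$ and $\sum n_in_i^\top$. Each has variance $\prec k^2/n\le\gamma k$ in Frobenius norm. By Chebyshev's inequality, each is within $\gamma^{1/4}\sqrt k$ of its mean, except with probability $\prec\sqrt\gamma$. If there are $k$ columns, the third deviation has nuclear norm at most $\gamma^{1/4}k$. These errors are still negligible at the stated scales after summing over the $B^2$ cells.

The first sum has mean $U_x^\top U_x(\E F_x)^\top$. By \eqref{eq:cell} and convexity, the third has mean at most
\[
(1+\ngl)B^{-2}\avg_{\ell\ni x}\E F^\ell(F^\ell)^\top,\qquad F^\ell:=\Phi^\ell-(Z^\ell)^\top S .
\]
The second is the trace of the third. Now apply Lemma~\ref{lem:reg} and sum over the cells.

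{\bf Proof of Part 3.} Let $\Psi_x$ be $I_k$ stacked on $\Phi_x$, so that row $i$ of $[U,X]$ is $w_i=\Psi_x(\xi_i)u_i$. Let $\ov\Psi:=\avg_x\Psi_x$. With all inputs frozen and a fresh $\xi$, define $\Gamma_x:=\E\Psi_x\Psi_x^\top$ and $\Gamma:=\E\ov\Psi\,\ov\Psi^\top$. Write
\[
w_iw_i^\top-\Gamma_x/n=\Psi_x(u_iu_i^\top-I/n)\Psi_x^\top+(\Psi_x\Psi_x^\top-\Gamma_x)/n,
\]
and take the inner product with a fixed $A$ satisfying $\|A\|_F=1$.

The $\xi_i$ have a common law, and $\|\Psi_x\|\prec1$. So by (S2) for $U$, the second moments of the first term add up to $\prec\gamma k/n$ over the cell.

For the second term, split the singular values of $A$ at $k^{-1/4}$. This gives $A=A_1+A_2$ with $\|A_1\|_*\le k^{1/4}$ and $\|A_2\|\le k^{-1/4}$. Then $|\langle A_1,\Psi_x\Psi_x^\top\rangle|\prec k^{1/4}$. The difference $\nabla_j\Psi_x$ is an average of rank-one matrices of norm $\prec1$, so $|\nabla_j\langle A_2,\Psi_x\Psi_x^\top\rangle|\prec k^{-1/4}$. By the Poincar\'e inequality, $\Var\langle A,\Psi_x\Psi_x^\top\rangle\prec\sqrt k$. So the second moments of the second term add up to $\prec\sqrt k/n\le\sqrt\gamma\,k/n$.

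Now view the matrices $w_iw_i^\top-\Gamma_x/n$ as independent vectors of norm $\prec k/n$. By Fact~\ref{fac:bern},
\[
\sup_{\|A\|_F=1}\sum_{i\in x}\langle A,w_iw_i^\top-\Gamma_x/n\rangle^2\prec\sqrt\gamma\,k/n .
\]
The sum of this over the cells is at most $k/(Bn)$.

Next apply \eqref{eq:plane} to the functions $\Phi^\ell$ of $\xi$. It gives
\[
\avg_x\|\Gamma_x-\Gamma\|_F^2\prec\avg_x\E\|\Psi_x-\ov\Psi\|_F^2\prec k/B .
\]
So replacing every $\Gamma_x$ by $\Gamma$ costs $\prec k/(Bn)$.

Finally, an excluded row really has $w_i=(u_i,0)$. By (S2) and $\|\Gamma\|_F^2\prec k$, these rows contribute $\prec\gamma k/n+k/(Bn)$ to $\sum_i\langle A,w_iw_i^\top-\Gamma/n\rangle^2$.
\end{proof}

\subsection{Compression}

The next procedure finds a $k$-dimensional subspace that approximates $U\Sigma$ as well as any moderate combination of the columns of $Z$ does. Its inputs are an $n\times n$ matrix $Z$, a bound $a\ge\max\{1,\|Z\|\}$, and an accuracy $\beta\in\{\zeta,\omega\}$.

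\begin{algorithm}[ht]
\caption{$\textsc{Compress}(Z,\beta)$.}
\begin{algorithmic}[1]
\State Let $\Pi:=I-(I-ZZ^\top/a^2)^m$ with $m=\lceil a^2\beta^{-4}\rceil$, kept in implicit form.
\State Estimate the squared row norms of $\Pi$ within a factor $2$, using $O(\log n)$ Gaussian vectors.
\State Let $A$ be $\Pi$ with the rows whose estimate exceeds $\beta^6$ set to zero.
\State Let $K:=A^\top\wt M_1\wt M_2^\top A$, for two auxiliary samples.
\State Find an orthonormal $R\in\R^{n\times k}$ with $\|K-KRR^\top\|\le2\sigma_{k+1}(K)$.
\State \Return the left singular vectors of $KR$ with singular value at least $\beta^2$.
\end{algorithmic}
\end{algorithm}

Line 5 takes $O(\log n)$ rounds of subspace iteration from a Gaussian start, and succeeds whp \cite{mm15}.

\begin{lemma}\label{lem:compress}
Suppose $\|Z\|_F^2\le\beta^{16}n$. Then whp the output $X$ has the following properties.
\begin{itemize}
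\item Part 1. $X=Z\Xi'$ for some $\Xi'$ with $\|\Xi'\|\le\beta^{-6}$.
\item Part 2. There is a matrix $J$ with $\|J\|\le1$ such that every $\Xi$ with $\|\Xi\|\le1/\beta$ satisfies
\[
\|(I-XX^\top)U\Sigma-J(U\Sigma-Z\Xi)\|=O(\beta).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Comparing singular values, we have
\[
0\preceq\Pi\preceq I,\qquad\Pi\preceq2\beta^{-4}ZZ^\top,\qquad\|(I-\Pi)Z\|\le\beta^2,
\]
and $\Pi=Z\Xi_0$ with $\|\Xi_0\|\le2\beta^{-2}$. Fact~\ref{fac:sample} gives $\|\wt M_1\|,\|\wt M_2\|\le e^{O(L)}$. Part 1 follows, since $X$ is $KR$ times a matrix of norm at most $\beta^{-2}$.

We have $\|\Pi\|_F^2\le2\beta^{12}n$, so at most $4\beta^6n$ rows are zeroed. By (S3), $\|A^\top M-\Pi M\|\le\beta$. Also $\|A\|_{2,\infty}\le2\beta^3$. By Fact~\ref{fac:sample}, both $M^\top A$ and $\wt M_2^\top A$ have rows of norm at most $e^{O(L)}\beta^3$. Applying that fact to each term of
\[
K-A^\top MM^\top A=A^\top(\wt M_1-M)(\wt M_2^\top A)+(M^\top A)^\top(\wt M_2-M)^\top A
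\]
bounds this difference by $e^{O(L)}\beta^3\le\beta^2$.

So $\sigma_{k+1}(K)\le\beta^2$ and $\|(I-XX^\top)K\|\le3\beta^2$. Hence $\|(I-XX^\top)A^\top M\|^2\le4\beta^2$, and $\|(I-XX^\top)\Pi U\Sigma\|\le3\beta$. Part 2 follows with $J=(I-XX^\top)(I-\Pi)$, because $\|(I-\Pi)Z\Xi\|\le\beta$.
\end{proof}

Both lemmas have transposed versions, with rows and columns exchanged.

\section{The Induction Lemma}\label{sec:ind}

In this section $\sigma_s:=(1+\eta/5)^{-s/2}$ denotes the error level of stage $s$. Let $s_*=O(L)$ be the first $s$ with $\sigma_s\le\omega^9$. We define a pair $(X_s,Y_s)$ at each node. The pair $(X_0,Y_0)$ has no columns.

Suppose $(X_s,Y_s)$ and a matrix $Z$ are defined at every node. Let $\textsc{Row}(Z)$ at $\mathcal N$ be the cross-fitted product in which $Y^\ell$ and $Z^\ell$ are the values of $Y_s$ and $Z$ at the node $\mathcal N+\ell$. Let $\textsc{Col}(Z)$ be the transposed version, which uses $X_s$ and column lines.

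\begin{algorithm}[ht]
\caption{One stage, computing $X_{s+1}$. The matrix $Y_{s+1}$ is computed symmetrically.}\label{alg:stage}
\begin{algorithmic}[1]
\State $\vartheta\gets\sigma_s/\sqrt{1+\eta/4}$ and $Z_0\gets I_n$.
\State For $j=1,\dots,t$, let $Z_j:=\textsc{Row}(Z_{j-1})$ if $j$ is odd, and $Z_j:=\textsc{Col}(Z_{j-1})$ if $j$ is even.
\State $Y'\gets\textsc{Compress}(\vartheta^{-t}Z_t,\zeta)$, in its transposed version.
\State Zero the rows of $Y'$ of norm above $\zeta^{-3}\sqrt{k/n}$, and let $P:=Y'Y'^\top$.
\State \Return $X_{s+1}\gets\textsc{Compress}(\textsc{Row}(P),\zeta)$.
\end{algorithmic}
\end{algorithm}

Lines 2 and 3 reduce the error, and line 5 restores regularity. Each stage adds $t+1$ lines to a node, so all nodes have $O(L^2)$ lines. The whole recursion makes $B^{O(L^2)}=e^{O(L^4)}$ calls.

\begin{lemma}[Induction]\label{lem:ind}
Except with probability $e^{O(L^4)}\gamma^{1/3}$, at every node visited and for every $s\le s_*$, the matrix $X_s$ is $\sigma_s$-good for $U$ and the matrix $Y_s$ is $\sigma_s$-good for $V$.
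\end{lemma}
\begin{proof}
The case $s=0$ follows from (S2) and $\|\Sigma\|\le1$. Assume the claim for $s<s_*$, and let $\nu^2=\sigma_s^2/(1+\eta/3)$. We take a union bound over all uses of Lemmas~\ref{lem:prod} and~\ref{lem:compress}.

{\bf Step 1: the noise in $Z_t$.} Part 1 of Lemma~\ref{lem:prod} gives, for $j\le t$,
\[
\sz{\sqrt{k/n}\,Z_j}\prec1,\qquad\sz{Z_jV}\prec1,\qquad\|Z_j\|\le e^{O(L^3)}.
\]
Apply Part 2 to the inputs $\sqrt{k/n}\,Z_{j-1}$. The term containing $M$ has squared Frobenius norm at most $e^{O(L^3)}k^2/n=\ngl k$. So $\|Z_j\|_F^2\le(\nu^{2j}+\ngl)n$, by induction on $j$. Here and in Step 2, each level adds a negligible error and does not enlarge earlier errors. Since $\nu/\vartheta$ is a constant below one, the choice of $C_1$ gives
\[
\|\vartheta^{-t}Z_t\|_F^2\le\zeta^{16}n .
\]

{\bf Step 2: the signal in $Z_t$.} Apply Part 2 to the inputs $Z_{j-1}V$. By induction on $j$,
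\[
\|V^\top Z_tV-\Sigma^t\|_F\le\ngl\sqrt k,\qquad(Z_tV)^\top(Z_tV)\preceq\Gamma+\Delta,\qquad\Gamma:=\sum_{j=0}^t\nu^{2j}\Sigma^{2(t-j)},
\]
with $\Delta\succeq0$ and $\tr\Delta\le\ngl k$.

Let $A$ be diagonal, with $A_{ll}=\Sigma_{ll}^{t+1}/\Gamma_{ll}$ if $\Sigma_{ll}\ge\vartheta$, and $A_{ll}=0$ otherwise. Then $\|\vartheta^tA\|\le1$. Up to an error of nuclear norm $\ngl k$, the Gram matrix of $V\Sigma-Z_tVA$ is at most the diagonal matrix $\Sigma^2-2A\Sigma^{t+1}+A^2\Gamma$. If $\Sigma_{ll}<\vartheta$, its $l$-th entry is below $\vartheta^2$. Otherwise $\Gamma_{ll}\le\Sigma_{ll}^{2t}/(1-\nu^2/\Sigma_{ll}^2)$, and the entry is
\[
\Sigma_{ll}^2-\Sigma_{ll}^{2t+2}/\Gamma_{ll}\le\nu^2\le\vartheta^2 .
\]

Apply Lemma~\ref{lem:compress} with $\Xi=\vartheta^tVA$. Line 4 zeroes at most $\zeta^6n$ rows, which by (S3) changes $V^\top Y'$ by at most $\zeta$ in norm. So at every node
\begin{equation}\label{eq:P}
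\Sigma V^\top PV\Sigma+\vartheta^2I+\Delta\succeq\Sigma^2,\qquad\Delta\succeq0,\quad\tr\Delta=O(\zeta k).
\end{equation}

{\bf Step 3: line 5 keeps the accuracy.} Let $\wh M:=\textsc{Row}(P)$. We have $0\preceq P\preceq I$ and $\sz P\le2\zeta^{-3}$. Hence $\sz{\wh M}\le2\zeta^{-4}$ and $\|\wh M\|_F^2\le\zeta^{16}n$. Let $G:=\avg_\ell V^\top P^\ell V$ and $H:=\Sigma G\Sigma+\vartheta^2I$. Lemma~\ref{lem:prod}, applied to the inputs $P^\ell V$, gives
\[
\wh MV=U\Sigma G+N,\qquad\|U^\top N\|_F^2\le\ngl k,\qquad N^\top N\preceq\vartheta^2G+\Delta',
\]
with $\tr\Delta'\le\ngl k$.

Take $A':=\Sigma H^{-1}\Sigma$, so that $\|A'\|\le\vartheta^{-2}\le1/\zeta$. Then $U\Sigma-\wh MVA'=\vartheta^2UH^{-1}\Sigma-NA'$, and
\begin{align*}
\|U\Sigma-\wh MVA'\|_F^2&\le\vartheta^4\tr(\Sigma H^{-2}\Sigma)+\vartheta^2\tr\big(\Sigma H^{-1}(H-\vartheta^2I)H^{-1}\Sigma\big)+\ngl k\\
&=\vartheta^2\tr(\Sigma H^{-1}\Sigma)+\ngl k .
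\end{align*}
Averaging \eqref{eq:P} over the lines gives $H+\Delta\succeq\Sigma^2$, with $\Delta\succeq0$ and $\tr\Delta=O(\zeta k)$. Therefore
\[
\tr(\Sigma H^{-1}\Sigma)\le\tr\big(\Sigma(H+\Delta)^{-1}\Sigma\big)+\vartheta^{-4}\tr\Delta\le k\big(1+O(\zeta\vartheta^{-4})\big).
\]
Here $\zeta\vartheta^{-4}=O(\omega^4)$. So Lemma~\ref{lem:compress} with $\Xi=VA'$ gives
\[
\|(I-X_{s+1}X_{s+1}^\top)U\Sigma\|_F\le(1+o(1))\vartheta\sqrt k\le\sigma_{s+1}\sqrt k .
\]

{\bf Step 4: regularity.} We have $X_{s+1}=\wh M\Xi'$ with $\|\Xi'\|\le\zeta^{-6}$, so $\sz{X_{s+1}}\le\zeta^{-11}$. By Part 3 of Lemma~\ref{lem:prod},
\[
\gap([U,X_{s+1}])\le\zeta^{-24}\gap([U,\wh M])\prec1/B .
\]
This is at most $B^{-1/2}$ by the choice of $C_2$.
\end{proof}

\section{Properties of the Sampled Entries}\label{sec:cond}

\subsection{One Row}

\begin{lemma}\label{lem:row}
There is $\theta=e^{-O(L)}$ such that, for each row $i$ and each fixed set $J$ of at least $(1-\theta)n$ columns, whp
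\[
\sum_{j\in J}\xi_{ij}v_jv_j^\top\succeq e^{-O(L)}p\,I .
\]
\end{lemma}
\begin{proof}
Split the sample into parts of rates $3p/4$ and $p/4$. Let $H_1$ and $H_2$ be the corresponding sums, and let $R:=(H_1+\theta pI)^{-1}$.

First let $J=[n]$. Step 1 of the proof of Lemma~\ref{lem:reg} applies with $Y=V$ and ridge parameter $\theta p$. It gives $\E\tr R/n\le k/(3d/4-k)+\ngl\le2+\ngl$. By Part 4 of Fact~\ref{fac:poisson}, whp $\tr R/n\le3$. For general $J$, whp we delete at most $2\theta d$ observations. Each deletion raises $\tr R/n$ by at most $1/(\theta d)$. So $\tr R/n\le5$.

Thus $v_j^\top Rv_j>100\mu^2$ for at most $n/(20\mu^2)$ indices $j$. By (S3), the other indices in $J$ satisfy $\sum v_jv_j^\top\succeq I/2$. Fact~\ref{fac:sprinkle} now gives
\[
H_2+O(\mu^2\log n)(H_1+\theta pI)\succeq pI/16 .
\]
Take $\theta$ to be a small multiple of $1/(\mu^2\log n)$.
\end{proof}

\subsection{The Tangent Space}

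Let $\xi^+:=\xi+\xi'$ be the main sample together with one auxiliary sample.

\begin{lemma}\label{lem:tangent}
Whp, every matrix $T=AV^\top+UA'^\top$ with $A,A'\in\R^{n\times k}$ satisfies
\[
\sum_{i,j}\xi^+_{ij}T_{ij}^2\ge e^{-O(L)}p\,\|T\|_F^2 .
\]
\end{lemma}
\begin{proof}
Call the $2n$ rows and columns \emph{vertices}. For $e=(i,j)$, let $x_e\in\R^{2nk}$ have $v_j$ in block $i$, $u_i$ in block $j$, and zeros elsewhere. Then $T_{ij}=\langle x_e,(A,A')\rangle$ and $\sum_ex_ex_e^\top\preceq2I$. We choose a large $K=e^{O(L)}$, and then a small $\lambda'=e^{-O(L)}p$. Let
\[
G:=\Big(\sum_e\xi_ex_ex_e^\top+\lambda'I\Big)^{-1},\qquad g_v:=\frac{\tr G_{vv}}n,\qquad f_i:=\avg_ju_i^\top G_{jj}u_i,\qquad f_j:=\avg_iv_j^\top G_{ii}v_j .
\]
Each $g_v$ and $f_v$ has the form $\tr(\Xi G)$, with $0\preceq\Xi\preceq I/n$ and $\tr\Xi\le\mu k/n$. By Sherman--Morrison, $|\nabla_e\tr(\Xi G)|\le1/(\lambda'n)$ and
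\[
p\sum_e|\nabla_e\tr(\Xi G)|\le2p\tr\Xi/\lambda'^2\le e^{O(L)} .
\]
So by Part 4 of Fact~\ref{fac:poisson}, whp all $g_v$ and $f_v$ are within $\ngl$ of their means.

{\bf Step 1: most $g_v$ are bounded.} By (S2), on average over $e=(i,j)$, the form $v_j^\top G_{ii}v_j$ is within $\ngl$ of $g_i$, and $u_i^\top G_{jj}u_i$ is within $\ngl$ of $g_j$. The cross term satisfies
\[
\avg_e(v_j^\top G_{ij}u_i)^2\le(\mu k/n)^2\|G\|_F^2/n^2=\ngl .
\]
Write $\ov g_v:=\E g_v$. Take the trace of block $v$ in $I=\lambda'G+\sum_e\xi_eGx_ex_e^\top$, and apply the Mecke formula. This gives
\[
k\ge p\sum_{v'}\frac{\ov g_v}{1+\ov g_v+\ov g_{v'}}-\mathrm{err}_v,\qquad\sum_v|\mathrm{err}_v|\le\ngl kn,
\]
where $v'$ runs over the side opposite to $v$.

Let $h:=4/\eta$, and sum over $\mathcal B:=\{v:\ov g_v>h\}$. A pair with one end in $\mathcal B$ contributes at least $h/(1+2h)$. A pair with both ends in $\mathcal B$ contributes at least $2h/(1+2h)$. Hence
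\[
\Big(\frac{dh}{1+2h}-k\Big)|\mathcal B|\le\ngl kn .
\]
Because $d=(2+\eta/2)k$, the bracket equals $k/(1+2h)$. So $|\mathcal B|\le\ngl n$. Since $g_v\le e^{O(L)}$ always, we get $\avg_v\E f_v=\avg_v\ov g_v=O(1)$.

{\bf Step 2: the core.} Let the \emph{core} consist of the rows $I_0$ and the columns $J_0$ with $\E g_v+\E f_v\le K$. It is deterministic, and it misses an $O(1/K)$ fraction of the vertices. By (S3), $U_{I_0}^\top U_{I_0}$ and $V_{J_0}^\top V_{J_0}$ are at least $I/2$. Replacing $(A,A')$ by $(A+U\Xi,A'-V\Xi^\top)$ does not change $T$, so we may assume $U_{I_0}^\top A_{I_0}=0$. Then
\[
\sum_{I_0\times J_0}T_{ij}^2\ge b/2,\qquad b:=\|A_{I_0}\|_F^2+\|A'_{J_0}\|_F^2 .
\]

Discard the pairs in $I_0\times J_0$ with $v_j^\top G_{ii}v_j+u_i^\top G_{jj}u_i>K^2$. Whp this removes at most a $2/K$ fraction of each core row and each core column. By (S3), the discarded pairs contribute $O(\mu K^{-1/2}+\gamma)b\le b/4$ to the sum. The remaining pairs have $x_e^\top Gx_e\le2K^2$. Write $Q_T:=\sum\xi^+_{ij}T_{ij}^2$. Applying Fact~\ref{fac:sprinkle} to $\xi'$ gives
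\begin{equation}\label{eq:core}
p_1b/8\le O(K^2\log n)\big(Q_T+\lambda'(\|A\|_F^2+\|A'\|_F^2)\big).
\end{equation}

{\bf Step 3: the other vertices.} Choose $K$ large enough that Lemma~\ref{lem:row} applies to $J_0$ and $I_0$. For every row $i$,
\[
e^{-O(L)}p|a_i|^2\le2\sum_{j\in J_0}\xi_{ij}T_{ij}^2+2\sum_{j\in J_0}\xi_{ij}\langle u_i,a'_j\rangle^2 .
\]
Sum over $i$, and use $\|\sum_i\xi_{ij}u_iu_i^\top\|\le e^{O(L)}p$. Do the same for the columns. We get
\[
\|A\|_F^2+\|A'\|_F^2\le e^{O(L)}(Q_T/p+b),
\]
with a constant that does not depend on $\lambda'$. For small enough $\lambda'$, \eqref{eq:core} now gives $b\le e^{O(L)}Q_T/p$. The lemma follows, since $\|T\|_F^2\le2(\|A\|_F^2+\|A'\|_F^2)$.
\end{proof}

\subsection{The Quadratic Term}

\begin{lemma}\label{lem:quad}
Whp, for all $\rho>0$ and all $A,A'\in\R^{n\times k}$ with rows of norm at most $\rho$,
\[
\sum_{i,j}\xi^+_{ij}\langle a_i,a'_j\rangle^2\le O(p)\|AA'^\top\|_F^2+O(\rho^2\log^3n)\big(\|A\|_F^2+\|A'\|_F^2\big).
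\]
\end{lemma}
\begin{proof}
We first show that whp, for all nonempty $I,J\subseteq[n]$ and all vectors of norm at most one,
\begin{equation}\label{eq:unit}
\sum_{I\times J}\xi^+_{ij}\langle a_i,a'_j\rangle^2\le O(p)\sum_{I\times J}\langle a_i,a'_j\rangle^2+O(\log^3n)(|I|+|J|).
\end{equation}
Fix a power of two $r\in[n^{-2},1]$, and let $\mathcal P_r$ be the set of pairs in $I\times J$ with $\langle a_i,a'_j\rangle^2\ge r$. By the Johnson--Lindenstrauss lemma, there are vectors of norm at most $2$, in dimension $O(r^{-1}\log n)$ and with coordinates in $n^{-10}\mathbb Z$, that reproduce all inner products within $\sqrt r/4$. Thresholding the absolute values of their inner products at $3\sqrt r/4$ gives a set $\mathcal P$ with $\mathcal P_r\subseteq\mathcal P\subseteq\mathcal P_{r/4}$.

For given $|I|+|J|$, there are at most $\exp(O(r^{-1}(|I|+|J|)\log^2n))$ possible sets $\mathcal P$. A fixed set receives more than $4p|\mathcal P|+u$ observations with probability at most $e^{-u}$. By a union bound, whp
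\[
r\sum_{\mathcal P_r}\xi^+_{ij}\le4pr|\mathcal P_{r/4}|+O(\log^2n)(|I|+|J|).
\]
Summing over $r$ proves \eqref{eq:unit}, since the pairs below the last level contribute $O(1)$.

Now scale so that $\rho=1$. Group the nonzero rows of $A$ into classes $I_s$ with norms in $(2^{-s-1},2^{-s}]$. Group those of $A'$ into classes $J_{s'}$ in the same way. Apply \eqref{eq:unit} to each pair of rescaled classes. The last terms add up to
\[
O(\log^3n)\sum_{s,s'\ge0}4^{-s-s'}(|I_s|+|J_{s'}|)=O(\log^3n)\big(\|A\|_F^2+\|A'\|_F^2\big).\qedhere
\]
\end{proof}

\section{Initializing the Local Phase}\label{sec:warm}

Call a quantity \emph{small} if it is at most $e^{O(L)}\omega^{\Omega(1)}$, with constants that depend only on $\eta$. By the choice of $C_0$, small quantities lie below any prescribed $e^{-O(L)}$.

\begin{lemma}\label{lem:warm}
Suppose the conclusion of Lemma~\ref{lem:ind} holds at the empty node and at every node with one horizontal line. Then whp we can compute $X^0,Y^0$ such that $\sz{X^0-UO}$ and $\sz{Y^0-V\Sigma O}$ are small, for some orthogonal matrix $O$.
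\end{lemma}
\begin{proof}
Steps 1 and 2 are carried out at each of these nodes.

{\bf Step 1: from Frobenius norm to spectral norm.} Let $(X,Y)$ be the output of stage $s_*$. Let $M_0:=X(X^\top\wt MY)Y^\top$ and $E:=M-M_0$. By Fact~\ref{fac:sample}, $\|E\|_F\le3\omega^9\sqrt k$. The entries and the squared row and column norms of $E$ are $\prec k/n$. With a new auxiliary sample, form
\[
Z:=M_0+\xi'\circ E/p_1=M+N .
\]
We have $\E\|N\|_F^2=\|E\|_F^2/p_1=O(L\omega^{18}n)$. Bernstein's inequality gives $\|Z\|_F^2\le\omega^{16}n$ and $\|Z\|\prec1$.

Let $c_j$ be the squared norm of column $j$ of $E$. It is a quadratic form in $(v_j,y_j)$ whose matrix has Frobenius norm $O(\sqrt k)$. So $c_j>10\omega^{18}k/n$ for only $\ngl n$ indices. By (S3),
\[
\Big\|\sum_jc_jv_jv_j^\top\Big\|\le11\omega^{18}k/n .
\]
Divided by $p_1$, this bounds one variance parameter of $NV$ in Fact~\ref{fac:bern}. The other variance parameter and the squared norms of the summands are $\prec k/n$. Hence $\|NV\|\le\omega$.

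Replace $X$ by $\textsc{Compress}(Z,\omega)$. Lemma~\ref{lem:compress} with $\Xi=V$ gives $\|(I-XX^\top)U\|=O(\tau\omega)$. So $X$ has $k$ columns, and $\|X-UO\|$ is small for some orthogonal $O$. Zero the rows of $X$ of norm above $2\sqrt{\mu k/n}$. They form a small fraction, so by (S3) the error stays small.

Obtain $Y$ symmetrically, and put $\wh Y:=Y(X^\top\wt MY)^\top$. By Fact~\ref{fac:sample}, there is a known small $\beta$ with
\[
\|X-UO\|\le\beta,\qquad\|\wh Y-V\Sigma O\|\le\beta,\qquad\|\wh Y\|_{2,\infty}^2=O(\mu k/n).
\]

{\bf Step 2: finding the accurate columns.} Let $a_j:=O^\top\Sigma v_j-\wh y_j$ and $h:=\sqrt\gamma\,(k/n)^2$. Define
\[
s_j:=\sum_i\min\{(M-X\wh Y^\top)_{ij}^2,\,h\}.
\]
By a Chernoff bound, a new auxiliary sample estimates every $s_j$ within a factor $2$ and an additive $\ngl k/n$. Let $J$ be the set of columns whose estimate is at most $\beta k/n$. Since $\sum_js_j=O(\beta^2k)$, the set $J$ misses only $O(\beta n)$ columns.

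Column $j$ of $M-X\wh Y^\top$ is within $\beta|\wh y_j|$ of $z:=UOa_j$. By (S2), $\sum_iz_i^4\le2\gamma(k/n)|a_j|^4$. Since $\min\{z_i^2,h\}\ge z_i^2-z_i^4/h$,
\[
|a_j|^2-\ngl k/n\le\sum_i\min\{z_i^2,h\}\le2s_j+2\beta^2|\wh y_j|^2 .
\]
So $|a_j|^2n/k$ is small for every $j\in J$.

{\bf Step 3: every row.} For a horizontal row line $\ell$, take $X^\ell,O^\ell,\wh Y,J$ from the node that excludes $\ell$. They are independent of the main sample in $\ell$. For $i\in\ell$, let $x_i$ minimize
\[
\sum_{j\in J}\xi_{ij}(M_{ij}-\wh y_j^\top x)^2 .
\]
Let $D$ be the diagonal matrix of these weights, and let $A$ have rows $a_j$. Then
\[
x_i=(I+F_i)(O^\ell)^\top u_i,\qquad F_i:=(D^{1/2}\wh Y)^\dagger D^{1/2}A .
\]
By Fact~\ref{fac:bern}, $\|D^{1/2}A\|^2/p$ is small. By Lemma~\ref{lem:row}, $\sigma_{\min}(D^{1/2}V\Sigma)^2\ge e^{-O(L)}p$. So whp $D^{1/2}\wh Y$ has full rank and $\|F_i\|$ is small. The $F_i$ are i.i.d., and $\|U_\ell\|^2\le2/B$. By Fact~\ref{fac:bern}, the matrix of errors on $\ell$ has squared norm at most a small multiple of $1/B$.

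Let $X$ and $O$ come from the empty node. Then $X^\top X^\ell$ is within a small distance of $O^\top O^\ell$. Let row $i\in\ell$ of $X^0$ be $X^\top X^\ell x_i$. Adding the squared norms of the errors over the $B$ horizontal lines shows that $\sz{X^0-UO}$ is small.

Symmetrically, we find $Y''$ with $\sz{Y''-VO'}$ small for some orthogonal $O'$. Set $Y^0:=Y''((X^0)^\top\wt MY'')^\top$, and apply Fact~\ref{fac:sample}.
\end{proof}

\section{Bounding the Final Error}\label{sec:local}

Let $G:=((X^0)^\top UO)^{-1}(X^0)^\top X^0$, and set $X_*:=UOG$ and $Y_*:=V\Sigma OG^{-\top}$. Then
\[
X_*Y_*^\top=M,\qquad(X^0)^\top(X_*-X^0)=0,\qquad\sz{X_*-X^0},\ \sz{Y_*-Y^0}\le\rho,
\]
for a known small $\rho$. Define
\[
f(X,Y):=\frac1{2p}\sum_{i,j}\xi^+_{ij}(XY^\top-M)_{ij}^2+\frac12\|(X^0)^\top(X-X^0)\|_F^2 .
\]
Starting at $(X^0,Y^0)$, repeat the following three steps.
\begin{enumerate}
\item Take a gradient step on $f$, of size $\alpha=e^{-O(L)}$.
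\item Shrink the rows of $X-X^0$ and $Y-Y^0$ to norm at most $\rho\sqrt{k/n}$.
\item Cap the singular values of $X-X^0$ and $Y-Y^0$ at $\rho$.
\end{enumerate}

\begin{lemma}\label{lem:local}
Whp, every iteration multiplies the Frobenius distance to $(X_*,Y_*)$ by at most $1-e^{-O(L)}$.
\end{lemma}
\begin{proof}
Steps 2 and 3 are Euclidean projections onto convex sets that contain $(X_*,Y_*)$. Step 3 multiplies on the right by a contraction, so it keeps the row bounds.

For $\Delta=(\Delta_X,\Delta_Y)$, define the linear map
\[
\mathcal J\Delta:=\Big(\sqrt{\xi^+/p}\circ(\Delta_XY_*^\top+X_*\Delta_Y^\top),\ (X^0)^\top\Delta_X\Big).
\]
Fact~\ref{fac:bern}, applied to each row and column, gives $\|\mathcal J\|\le e^{O(L)}$.

We also have $\|\mathcal J\Delta\|_F\ge e^{-O(L)}\|\Delta\|_F$. Indeed, by Lemma~\ref{lem:tangent} the first component controls $T=\Delta_XY_*^\top+X_*\Delta_Y^\top$. Hence it controls $(I-UU^\top)\Delta_X$, because $\sigma_{\min}(Y_*)\ge1/(2\tau)$. The second component controls $U^\top\Delta_X$, up to a small multiple of $\|\Delta_X\|_F$. Finally, $T$ and $\Delta_X$ control $\Delta_Y$. So we can choose $\alpha$ with $\|I-\alpha\mathcal J^\top\mathcal J\|\le1-\kappa$, where $\kappa=e^{-O(L)}$ does not depend on $C_0$.

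Let $\Delta$ be the error before an iteration, and $\Delta'$ the error after its Step 2. Both have rows of norm at most $2\rho\sqrt{k/n}$, and both blocks of $\Delta$ have spectral norm at most $2\rho$. Put
\[
b(\Delta,\Delta'):=\big(\sqrt{\xi^+/p}\circ(\Delta_X\Delta_Y'^\top),\ 0\big).
\]
By Lemma~\ref{lem:quad}, there is a small $\beta$ with
\[
\|b(\Delta,\Delta)\|_F\le\beta\|\Delta\|_F,\qquad\|b(\Delta,\Delta')+b(\Delta',\Delta)\|_F\le\beta(\|\Delta\|_F+\|\Delta'\|_F).
\]
The gradient satisfies
\[
\langle\mathrm{grad}\,f,\Delta'\rangle=\big\langle\mathcal J\Delta+b(\Delta,\Delta),\ \mathcal J\Delta'+b(\Delta,\Delta')+b(\Delta',\Delta)\big\rangle .
\]
Since Step 2 is a projection, for some small $\beta'$ we get
\[
\|\Delta'\|_F^2\le\langle\Delta-\alpha\,\mathrm{grad}\,f,\Delta'\rangle\le(1-\kappa)\|\Delta\|_F\|\Delta'\|_F+\beta'\|\Delta\|_F(\|\Delta\|_F+\|\Delta'\|_F).
\]
Hence $\|\Delta'\|_F\le(1-\kappa/2)\|\Delta\|_F$. Step 3 does not increase the distance.
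\end{proof}

\section{Proof of Main Result}\label{sec:proof}

\subsection{Correctness Part of Theorem~\ref{thm:main}}

By the choice of $C$, Lemma~\ref{lem:ind} fails with probability at most $\gamma^{1/4}/2$. All other events hold whp, and $\gamma\ge1/n$. None of these events depends on $\epsilon$. By Lemmas~\ref{lem:warm} and~\ref{lem:local}, after $e^{O(L)}\log(k/\epsilon)$ iterations the pair $(X,Y)$ is within $\epsilon/4$ of $(X_*,Y_*)$. All factors have norm at most $2$, so $\|XY^\top-M\|_F\le\epsilon$. \qed

\subsection{Running Time Part of Theorem~\ref{thm:main}}

Whp each row and column has $O(k)$ observations, and each regression has condition number $e^{O(L)}$. Conjugate gradients therefore solves one regression to accuracy $n^{-O(1)}$ in time $e^{O(L)}k^2$. This error is absorbed by the negligible terms.

No $n\times n$ matrix is formed. Each $\wh M^\ell$ is a matrix of rank at most $k$ plus a matrix with $O(nk)$ nonzero entries. Each $Z_j$ is stored through the recursion $Z_j=B^{-1}\sum_\ell\wh M^\ell Z_{j-1}^\ell$. So $Z_t$ and its transpose can be applied to a vector in time $e^{O(L^3)}nk$. The same holds for the other inputs of \textsc{Compress}.

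In every call of \textsc{Compress} we may take $a,m\le e^{O(L^3)}$, and $\Pi$ is applied to $O(k\log n)$ vectors. So a call costs $e^{O(L^3)}nk^2$. There are $e^{O(L^4)}$ recursive calls in total. Finally, each iteration of the local phase costs $O(nk^2)$. \qed

\subsection{Proofs of the Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
{\bf Part 1.} Let $V_{x,s}=(-1)^{\langle s,x\rangle}/\sqrt n$. Every row has squared norm $k/n$. For symmetric $A$,
\[
v_x^\top Av_x-\frac{\tr A}n=\frac2n\sum_{s<s'}A_{ss'}(-1)^{\langle s+s',x\rangle}.
\]
The characters on the right are distinct and nonconstant. So the sum of the squares over $x$ is at most $2\|A\|_F^2/n$, which is (S2). Taking $A=zz^\top$ with $|z|=1$ gives $\sum_x(Vz)_x^4\le3/n$. Then (S3) follows from Cauchy--Schwarz.

{\bf Part 2.} By standard bounds for sub-Gaussian matrices \cite{v18}, with probability $1-o(1)$ we have $G^\top G\succeq nI/2$ and
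\[
\|G_T\|^2=O\big(k+|T|\log(en/|T|)\big)\qquad\text{for all nonempty }T .
\]
This gives (S1) and (S3) for $V=G(G^\top G)^{-1/2}$. Also $\Var(g_j^\top Ag_j)=O(\|A\|_F^2)$. Applying Fact~\ref{fac:bern} to the vectors $g_jg_j^\top-I$ gives, for all $A$,
\[
\sum_j(g_j^\top Ag_j-\tr A)^2=O(n+k^2\log n)\|A\|_F^2 .
\]
So $\gap(V)\le4\gap(G/\sqrt n)=O(1/k+k\log n/n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $M=G_1G_2^\top/(2n)$ with independent standard Gaussian factors. By Proposition~\ref{prop:ex}, it satisfies the hypotheses with probability $1-o(1)$. Its law has a density on the manifold of rank-$k$ matrices, which has dimension $k(2n-k)$.

With probability $1-o(1)$, fewer entries than this are observed. Fix such a pattern and the coins of the decoder. Off a null set, the observation map has locally constant rank, so its fibers are locally manifolds of positive dimension. The decoder is correct on at most one point of each fiber. By Fubini's theorem, it is correct only on a null set. Averaging over $M$ gives the claim.
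\end{proof}

\end{document}
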